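\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\Str}{\mathsf{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

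\title{Dimension-Free One-Shot Generative Flows:\\
Log-Concave Targets and a Max-Flow Min-Cut Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One Euler step integrates a generative flow exactly when its trajectories are straight.
Tsimpos, Sharp and Marzouk built processes with independent endpoints that induce such flows between Gaussians, showed that gaps between modes obstruct them, and asked what happens for log-concave measures.
We give a dimension-free answer.
For a Gaussian source $P_0$ and any log-concave target $P_1$, we construct a process with independent endpoints and an exactly straight flow such that
$\Cov(\dot X_t\mid X_t)\preceq16\,(\CP(P_1)+2\CP(P_0))\,I$ almost surely, where $\CP$ is the Poincar\'e constant.
By the Kannan--Lov\'asz--Simonovits (KLS) theorem, the bound is universal for isotropic endpoints.
For equal log-concave endpoints and a flow at rest, we show that the best possible bound lies between $\frac{\pi^2}{4}\CP$ and $16\,\CP$.
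This is a multicommodity max-flow min-cut theorem whose gap does not depend on the dimension, and it extends the KLS inequality to maps with values in arbitrary metric spaces.
Neither the Gaussian noise of earlier constructions nor a Poincar\'e inequality alone can give this result.
\end{abstract}

\section{Introduction}

Flow matching, stochastic interpolants and rectified flows~\cite{lipman,albergo,liu} start from a process $X_\bullet=(X_t)_{t\in[0,1]}$ that runs from a source $P_0$ to a target $P_1$ on $\Rd$.
They regress $\dot X_t$ on $X_t$, and then sample by following the flow $\phi_t$ of the regression function.
The mean and the noise covariance of this regression are
\[
v_t(x)=\E[\dot X_t\mid X_t=x],\qquad \Pi_t(x)=\Cov(\dot X_t\mid X_t=x).
\]
Sampling is cheapest when the flow is straight, $\phi_t(x)=x+t\,v_0(x)$.
Training data are easiest to obtain when $X_0$ and $X_1$ are independent.

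Tsimpos, Sharp and Marzouk~\cite{TSM} asked when these two properties are compatible.
They characterized straightness by a balance law for $\Pi_t$, which they call the \emph{Reynolds stress}, and solved the problem for Gaussian endpoints.
They also found an obstruction: independence forces many paths to travel between distant modes, and a region of small probability cannot carry that traffic.
Their second open question asks for straight-line processes beyond the Gaussian case, with log-concave measures as the proposed class.

The substance of this question is quantitative.
Let $G,G'$ be independent standard Gaussians and let $T$ be a smooth Brenier map from their law to $P_1$.
With $S_t=(1-t)\,\mathrm{id}+tT$, the process
\begin{equation}\label{eq:baseline}
X_t=S_t\bigl(\cos(\tfrac{\pi t}{2})\,G+\sin(\tfrac{\pi t}{2})\,G'\bigr)
\end{equation}
has independent endpoints and a straight flow, even for multi-modal $P_1$.
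The price is its stress, $\frac{\pi^2}{4}(\nabla S_t)^2$.
This is unbounded already for the Laplace distribution on the line, which has no bottleneck at all.
We therefore ask:

\begin{center}
\fbox{\parbox{0.9\linewidth}{\emph{Does every log-concave target admit a straight-line process with independent endpoints whose stress is bounded at every point and in every direction, uniformly in the dimension?}}}
\end{center}

Existing tools do not give such a bound.
The rotation in~\eqref{eq:baseline} is that of Maurey and Pisier~\cite{pisier86}, and it has bounded stress only if $T$ is Lipschitz.
This holds for strongly log-concave targets~\cite{caff00}.
It also holds for compactly supported log-concave targets, with a constant proportional to the diameter~\cite{gwozdz}, which is at least $\sqrt d$ in the isotropic case.
For general log-concave measures, the Brownian transport map~\cite{MS} has derivative bounds that hold on average and lose logarithms of $d$.

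The question is also a routing problem.
When $P_0=P_1=P$ and $v\equiv0$, the process is a generalized incompressible flow in the sense of Brenier~\cite{brenier} that connects all pairs of points at once, and the stress measures its congestion.
The obstruction of~\cite{TSM} is then a sparse cut.
The KLS conjecture~\cite{KLS}, recently proved (see~\cite{BKL,BK} and the references there), says that isotropic log-concave measures have no sparse cuts.
But the absence of sparse cuts does not in general yield a good routing.
On graphs with $N$ vertices the gap can be of order $\log N$~\cite{LR}, and a discretization of $\Rd$ has $\log N\gtrsim d$.
Routings with polynomial congestion are known for special convex sets such as truncated cubes~\cite{MorrisSinclair}.

Our \textbf{main contributions} are the following.
\begin{enumerate}
\item \textbf{One-shot flows to every log-concave target.}
We answer the question positively, with an explicit constant, for every Gaussian source (Theorem~\ref{thm:main}).
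\item \textbf{A max-flow min-cut theorem.}
For log-concave $P$, the least stress of a routing is determined by the sparsest cut up to a factor of $64$, in every dimension (Theorem~\ref{thm:stir} and Corollary~\ref{cor:flowcut}).
As a consequence, the KLS inequality holds for maps into every metric space (Corollary~\ref{cor:metric}).
\item \textbf{Limits of the result.}
The routing bound is optimal up to a constant for each log-concave measure.
It is out of reach for conditionally Gaussian noise, and it is false without log-concavity (Section~\ref{sec:impossibility}).
\end{enumerate}
The main new idea is to grow the path from its midpoint, by separating two particles that start together.
There is freedom in deciding which particle moves in each direction, and a suitable decision removes all dependence on $d$.

\subsection{Preliminaries}

Log-concave measures are always assumed to have a density.
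The \emph{Poincar\'e constant} $\CP(P)$ is the least $C$ such that $\Var_Pf\le C\int|\nabla f|^2\,\dd P$ for all $f\in C_c^\infty(\Rd)$.
It is finite for log-concave $P$.
The \emph{Cheeger constant} is $h(P)=\inf_AP^+(A)/\min\{P(A),1-P(A)\}$, where $P^+$ is the lower Minkowski boundary measure.
Appendix~\ref{app:setup} lists further notation and the results we quote.

\begin{definition}
A process $X_\bullet$ is \emph{admissible} for $(P_0,P_1)$ if its paths are absolutely continuous, $\E\int_0^1|\dot X_t|^2\,\dd t<\infty$, and $(X_0,X_1)\sim P_0\otimes P_1$.
Its \emph{stress} is
\[
\Str(X_\bullet)=\operatorname*{ess\,sup}_{t,\,\omega}\ \|\Pi_t(X_t)\|_{\op}.
\]
\end{definition}

Equivalently, $\Str(X_\bullet)$ is the least $R$ such that
\begin{equation}\label{eq:noise}
\E\int_0^1\ip{\xi_t(X_t)}{\dot X_t-v_t(X_t)}^2\,\dd t\le R\;\E\int_0^1|\xi_t(X_t)|^2\,\dd t
\end{equation}
for all bounded vector fields $\xi$.
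Thus the stress bounds the gradient noise of the flow matching loss at its minimizer, for all model classes at once.

\begin{definition}\label{def:straight}
An admissible process is a \emph{straight-line process} if $v$ has a version that is locally Lipschitz on $[0,1)\times\Rd$, its flow is $\phi_t(x)=x+t\,v_0(x)$, and $(\phi_t)_\sharp P_0=\Law(X_t)$ for all $t\in[0,1]$.
It is a \emph{stirring of $P$} if $X_t\sim P$ for all $t$ and $v\equiv0$.
We write $\Str(P)$ for the infimum of the stress over all stirrings of $P$.
\end{definition}

\begin{remark}
A stirring of a log-concave $P$ belongs to the class $\mathcal S_{\mathrm{SL}}(P,P)$ exactly as defined in~\cite{TSM}.
For unequal endpoints, Definition~\ref{def:straight} relaxes their requirement that $v$ be bounded and globally Lipschitz.
Some relaxation is necessary, since a Lipschitz flow cannot carry a Gaussian to a uniform measure on a convex body.
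Theorem~\ref{thm:main} recovers the global Lipschitz property for well-conditioned targets.
By the transfer theorem~\cite{kallenberg}, any admissible process can be realized as a generalized interpolant $F(t,X_0,X_1,Z)$ with $Z$ uniform on $[0,1]$ and independent of the endpoints.
\end{remark}

\section{A continuity equation for two particles}\label{sec:pde}

This section constructs a velocity field on $\Rd\times\Rd$ that carries the diagonal coupling of $P$ to the product coupling.
Proofs are deferred to Appendix~\ref{app:pde}.

\begin{assumption}\label{ass}
Throughout this section, $P=e^{-W}\dd x$ with $W\in C^\infty(\Rd)$ and $0\preceq\nabla^2W\preceq\beta I$ for some $\beta<\infty$.
We fix $0<\lambda<1/\CP(P)$.
\end{assumption}

No estimate will depend on $\beta$.
Consider the stationary Langevin diffusion and its derivative flow,
\[
\dd Y_r=-\nabla W(Y_r)\,\dd r+\sqrt2\,\dd B_r,\quad Y_0\sim P,
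\qquad
\partial_rJ_{q,r}=-\nabla^2W(Y_r)\,J_{q,r},\quad J_{q,q}=I.
\]
The matrices $J_{q,r}$ are invertible, and convexity gives $\|J_{q,r}\|_{\op}\le1$ for $q\le r$.
The couplings $\pi_s=\Law(Y_0,Y_s)$ are symmetric, start on the diagonal, and converge to $P\otimes P$.
For $f,g\in C_c^\infty(\Rd)$ they satisfy the identity behind the Helffer--Sj\"ostrand representation~\cite{HS},
\begin{equation}\label{eq:mixed}
\frac{\dd}{\dd s}\E[f(Y_0)g(Y_s)]=-\E\ip{\nabla g(Y_s)}{J_{0,s}\nabla f(Y_0)}.
\end{equation}
The right side has one derivative in each variable.
Removing the derivative from $g$ by an integration by parts turns~\eqref{eq:mixed} into a motion of the first particle.
Removing it from $f$ turns it into a motion of the second.
We may also write $J$ as a sum of two matrices and give one to each particle.

This freedom matters because $J_{0,s}$ does not decay uniformly in the starting point.
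For a Laplace-like tail, a diffusion started at distance $\ell$ has $J_{0,s}\approx1$ until $s\approx\ell$.
However, it soon reaches a region of far greater mass.
A particle there can move quickly and contribute little to the \emph{conditional} covariance, because it is rare among the particles at its location.
A matrix weight identifies, direction by direction, which particle is further out.

\begin{lemma}\label{lem:weight}
There is a Borel field $w$ of positive definite matrices such that, for every $m\ge0$,
\[
\E\bigl[J_{0,m}^\top\,w(Y_m)\,J_{0,m}\mid Y_0\bigr]\preceq e^{-\lambda m}\,w(Y_0)\quad\text{a.s.}
\]
\end{lemma}

In one dimension we would give the particle at $x$ the fraction $w(y)/(w(x)+w(y))$ of the work.
The matrix version of this rule is a Sylvester equation.

\begin{lemma}\label{lem:split}
For positive definite $A,B$ and any $J\in\R^{d\times d}$, let $K=K(A,B,J)$ be the unique solution of $BK+KA=BJ$.
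\begin{enumerate}
\item We have $K(A,B,J)+K(B,A,J^\top)^\top=J$.
\item If $A,B,J$ are random, $A$ is measurable for a $\sigma$-field $\mathcal G$, and $\E[J^\top BJ\mid\mathcal G]\preceq\theta A$, then $\E[K^\top K\mid\mathcal G]\preceq\frac\theta4I$.
\end{enumerate}
\end{lemma}

The weight, which may be unbounded, has disappeared from the conclusion.
Lemma~\ref{lem:split} is an explicit form of the row-plus-column decompositions of operator space theory, and its proof uses the interpolation idea of Pisier~\cite{pisier95}.
We apply it to the middle portion of the Langevin path and use the two outer portions for the integrations by parts.
In this way $w$ is never differentiated.

\begin{proposition}\label{prop:pde}
There is a Borel field $b_s(x,y)\in\Rd$ such that, in the sense of distributions,
\begin{equation}\label{eq:continuity}
\partial_s\pi_s+\nabla_x\cdot\bigl(b_s(x,y)\,\pi_s\bigr)+\nabla_y\cdot\bigl(b_s(y,x)\,\pi_s\bigr)=0.
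\end{equation}
Moreover, for almost every $s>0$, the vector $b=b_s(Y_0,Y_s)$ satisfies
\begin{equation}\label{eq:bbound}
\E[b\mid Y_0]=0,\qquad \E[bb^\top\mid Y_0]\preceq a(s)^2I,
\qquad\text{where}\quad a(s)^2=\frac{e^{-(\lambda s-1)_+}}{4\min\{s,1/\lambda\}}.
\end{equation}
\end{proposition}

\section{Existence}\label{sec:existence}

We first treat equal endpoints, and then reduce the generative problem to that case.
Proofs are deferred to Appendix~\ref{app:existence}.

\subsection{Equal log-concave endpoints}

\begin{theorem}\label{thm:stir}
Every log-concave measure $P$ on $\Rd$ has a stirring with stress at most $16\,\CP(P)$.
\end{theorem}

The proof has three steps.
First, the speed $a$ in~\eqref{eq:bbound} is integrable, so a change of time compresses $s\in[0,\infty]$ to a unit interval.
Second, the superposition principle turns~\eqref{eq:continuity} into two random paths that start together and end independently.
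We traverse one backwards and then the other forwards.
Third, compactness removes Assumption~\ref{ass}.

Together with the lower bounds of Proposition~\ref{prop:lower} and Cheeger's inequality, the theorem shows that cuts are the only obstruction to stirring a log-concave measure.

\begin{corollary}[Max-flow min-cut]\label{cor:flowcut}
For every log-concave $P$, in every dimension,
\[
\frac{\pi^2}{4}\,\CP(P)\le\Str(P)\le16\,\CP(P)
\qquad\text{and}\qquad
\frac1{h(P)^2}\le\Str(P)\le\frac{64}{h(P)^2}.
\]
\end{corollary}

A routing can be used to integrate any length, which gives the following inequality.

\begin{corollary}[Metric-valued Poincar\'e inequality]\label{cor:metric}
Let $P$ be log-concave and let $X,X'\sim P$ be independent.
Let $f$ be a locally Lipschitz map from $\Rd$ to a metric space $(\mathcal M,\varrho)$.
Suppose that a Borel field $G$ of positive semi-definite matrices satisfies
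\[
\limsup_{r\downarrow0}\frac{\varrho(f(x+re),f(x))}{r}\le\ip{G(x)e}{e}^{1/2}
\]
for almost every $x$ and all $e\in\Rd$. Then, for $1\le p\le2$,
\[
\E\,\varrho\bigl(f(X),f(X')\bigr)^p\le\bigl(16\,\CP(P)\bigr)^{p/2}\int(\Tr G)^{p/2}\,\dd P.
\]
\end{corollary}

For a differentiable map into a Banach space, the least admissible $\Tr G(x)$ is the squared $2$-summing norm of the derivative.
No assumption on type, cotype or curvature is made on the target space.
For real-valued $f$ and isotropic $P$, the statement with a universal constant is the KLS theorem itself.
Conversely, the KLS theorem and Corollary~\ref{cor:metric} give a universal constant for all $\mathcal M$.

\subsection{Gaussian source and log-concave target}

To connect different measures, we replace the Gaussian rotation in~\eqref{eq:baseline} by a stirring of a third measure $\nu$ that contracts onto both endpoints.
One step of the Jordan--Kinderlehrer--Otto scheme for the heat equation~\cite{JKO}, started at the target, provides such a measure.

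\begin{proposition}\label{prop:parent}
Let $\mu$ be log-concave and $\sigma>0$.
There are convex $C^1$ functions $\Phi,\psi$ on $\Rd$ with
\begin{equation}\label{eq:sum}
\Phi(z)+\sigma^2\psi(z)=\tfrac12|z|^2
\end{equation}
such that $\nu=e^{-\psi}\dd z$ is a probability measure, $(\nabla\Phi)_\sharp\nu=\mu$, and
\[
\CP(\nu)\le\CP(\mu)+2\sigma^2.
\]
If $\mu$ is strongly log-concave, then so is $\nu$.
\end{proposition}

The tools here are known: the variational construction of moment measures~\cite{CEK}, Caffarelli's maximum principle~\cite{caff00}, and the Bochner method for transport maps~\cite{KK}.
Related estimates for entropic barycenters appear in~\cite{carlier}.
We give a full proof of the statement that we need.

\begin{theorem}\label{thm:main}
Let $P_0$ be a non-degenerate Gaussian and let $P_1$ be any log-concave measure on $\Rd$.
There is a straight-line process with $(X_0,X_1)\sim P_0\otimes P_1$ and
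\[
\Str(X_\bullet)\le16\,\bigl(\CP(P_1)+2\,\CP(P_0)\bigr).
\]
If $P_1=e^{-W}\dd x$ with $\alpha I\preceq\nabla^2W\preceq\beta I$ for some $0<\alpha\le\beta$, then $v_t$ is also globally Lipschitz, uniformly in $t$.
\end{theorem}

Take $\mu=P_1$ and $\sigma^2=\CP(P_0)$ in Proposition~\ref{prop:parent}.
By~\eqref{eq:sum}, convexity of $\psi$ makes $T_1=\nabla\Phi$ a contraction.
Convexity of $\Phi$ bounds $\nabla^2\psi$ from above, which makes the Brenier map $T_0$ from $\nu$ to $P_0$ a contraction too.
The process is
\begin{equation}\label{eq:process}
X_t=(1-t)\,T_0(Z_t)+t\,T_1(Z_t),\qquad Z_\bullet\text{ a stirring of }\nu.
\end{equation}
Its marginals form a generalized geodesic with base $\nu$~\cite[Section 9.2]{AGS}.

The proof does not use the KLS theorem.
That theorem enters only to express the bound through covariances.

\begin{corollary}
There is a universal constant $C$ such that the process of Theorem~\ref{thm:main} has stress at most $C\,(\|\Cov P_0\|_{\op}+\|\Cov P_1\|_{\op})$.
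\end{corollary}

\section{Impossibility}\label{sec:impossibility}

We record three limitations on stirrings, proved in Appendix~\ref{app:impossibility}.
The first is a quantitative form of the no-go zone argument of~\cite{TSM}.

\begin{proposition}\label{prop:lower}
Every absolutely continuous probability measure $P$ on $\Rd$ satisfies $\Str(P)\ge\frac{\pi^2}{4}\CP(P)$ and $\Str(P)\ge h(P)^{-2}$.
\end{proposition}

The first bound is attained for Gaussians by the Maurey--Pisier rotation.
In that process, in the Gaussian interpolant of~\cite{TSM}, and in their images under diffeomorphisms, the law of $\dot X_t$ given $X_t$ is Gaussian.
Such processes cannot prove Theorem~\ref{thm:stir}, even in an averaged form.

\begin{proposition}\label{prop:gaussian}
Let $P$ have density $2^{-d}e^{-\|x\|_1}$.
If $X_\bullet$ is a stirring of $P$ and $\dot X_t$ is conditionally Gaussian given $X_t$ for almost every $t$, then
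\[
\int_0^1\E\|\Pi_t(X_t)\|_{\op}\,\dd t\ge\tfrac14\log(d+1).
\]
\end{proposition}

Here $\CP(P)=4$, so Theorem~\ref{thm:stir} gives stress at most $64$ for all $d$.
A similar effect occurs on the discrete cube, where Ivanisvili, van Handel and Volberg~\cite{IVV} removed the logarithm from Pisier's inequality by changing the law of the random direction.

Finally, a Poincar\'e inequality alone is not enough.
The example is the expander of Leighton and Rao~\cite{LR}.

\begin{proposition}\label{prop:expander}
There are compactly supported probability measures $P^N$ on $\R^N$, for infinitely many $N$, with $\sup_N\CP(P^N)<\infty$ and $\Str(P^N)\ge c\log^2N$, where $c>0$ is universal.
\end{proposition}

\section{Conclusion and discussion}

For log-concave targets, endpoint independence and exact straightness are compatible at a noise level that does not grow with the dimension.
The reason is that a log-concave measure can be routed as efficiently as its sparsest cut allows.
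In particular, the dimension-free form of the equal-endpoint problem of~\cite{TSM} is equivalent to the KLS theorem.
These are existence results.
The construction uses the law of the target, through $w$, $T_0$ and $T_1$, and we do not claim an efficient procedure that builds it from samples.

\paragraph{Open questions.}
\begin{enumerate}
\item \emph{Two arbitrary log-concave endpoints.}
We treat equal endpoints and the case where one endpoint is Gaussian.
Does every log-concave pair have a common log-concave base with Lipschitz Brenier maps and a comparable Poincar\'e constant?
\item \emph{The optimal transport flow.}
The flow in Theorem~\ref{thm:main} is generated by $T_1\circ T_0^{-1}$.
Can the same stress bound be achieved along the Brenier map from $P_0$ to $P_1$?
\item \emph{Higher moments.}
How light can the conditional tails of $\dot X_t$ be, uniformly over isotropic log-concave measures?
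\end{enumerate}

\appendix

\section{Setup and notation}\label{app:setup}

We write $\preceq$ for the order on symmetric or Hermitian matrices and $\Phi^*$ for the Legendre transform.
Spaces $L^2$ of matrix fields use the Hilbert--Schmidt norm.
A measure $e^{-W}\dd x$ is \emph{$\alpha$-strongly log-concave} if $W-\frac\alpha2|x|^2$ is convex.
We use the following known results.

\begin{enumerate}
\item[(Q1)] \emph{Langevin semigroup}~\cite{BGL,EL}.
Under Assumption~\ref{ass}, $Y$ is reversible and $L=\Delta-\nabla W\cdot\nabla$ is essentially self-adjoint on $C_c^\infty\subset L^2(P)$, with spectral gap $1/\CP(P)$.
For $g\in C_c^\infty$, the Bismut--Elworthy--Li formula reads
\[
\nabla e^{\tau L}g(x)=\E_x\bigl[J_{0,\tau}^\top\nabla g(Y_\tau)\bigr]
=\E_x\Bigl[g(Y_\tau)\,\frac1{\sqrt2\,\tau}\int_0^\tau J_{0,r}^\top\,\dd B_r\Bigr].
\]
\item[(Q2)] \emph{Superposition}~\cite[Theorem 8.2.1]{AGS}.
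Suppose a weakly continuous curve of probability measures $(\rho_r)_{r\in[0,1]}$ solves the continuity equation with a Borel velocity $u$, and $\iint|u_r|^2\,\dd\rho_r\,\dd r<\infty$.
Then there is a process $\zeta$ with absolutely continuous paths, $\zeta_r\sim\rho_r$ for all $r$, and $\dot\zeta_r=u_r(\zeta_r)$ for almost every $r$.
\item[(Q3)] \emph{Contraction}~\cite{caff00,FGP}.
Suppose $e^{-V}\dd x$ has finite second moment and $V-\frac\beta2|x|^2$ is concave.
Then its Brenier map to an $\alpha$-strongly log-concave measure is $\sqrt{\beta/\alpha}$-Lipschitz.
\item[(Q4)] \emph{Regularity}~\cite{caff92,CEF}.
Let the source have a positive, locally Lipschitz density on $\Rd$.
Let the target density be the restriction of a smooth positive function on $\Rd$ to $\Omega$, where $\Omega$ is an open ball or $\Rd$.
Then the Brenier potential is $C^2$ and its gradient is a diffeomorphism from $\Rd$ onto $\Omega$.
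If the source density is locally $C^{k,\gamma}$ with $0<\gamma<1$, the potential is locally $C^{k+2,\gamma}$.
\item[(Q5)] \emph{Smoothing and Cheeger's inequality} (both standard).
If $P$ is $\alpha$-strongly log-concave with $\alpha\ge0$, then $P*\mathcal N(0,\epsilon I)=e^{-W}\dd x$ with $W$ smooth and $\frac{\alpha}{1+\alpha\epsilon}I\preceq\nabla^2W\preceq\frac1\epsilon I$.
The Poincar\'e constant of this convolution is at most $\CP(P)+\epsilon$.
Also, $\CP(P)\le4/h(P)^2$.
\item[(Q6)] \emph{KLS theorem}~\cite[Theorem 1.1]{BKL}.
There is a universal $C$ such that $\CP(P)\le C\|\Cov P\|_{\op}$ for every log-concave $P$.
\end{enumerate}
None of the proofs below uses (Q6).

\section{Proofs for Section~\ref{sec:pde}}\label{app:pde}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Write $\CP=\CP(P)$.
On vector fields $F$ and symmetric matrix fields $U$ in $L^2(P)$, define
\[
\mathcal Q_rF(x)=\E_x[J_{0,r}^\top F(Y_r)],\qquad
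\mathcal T_rU(x)=\E_x[J_{0,r}^\top U(Y_r)J_{0,r}].
\]
Both are strongly continuous contraction semigroups.
By It\^o's formula, their generators act on smooth compactly supported fields as
\[
F\mapsto LF-(\nabla^2W)F,\qquad U\mapsto LU-(\nabla^2W)U-U(\nabla^2W).
\]
These are bounded symmetric perturbations of $L$.
By (Q1) the generators are therefore self-adjoint, with the same domain as $L$.

\step{Step 1: Vector fields.}
Let $\mathcal H$ be the closure of $\{\nabla g:g\in H^1(P)\}$ in $L^2(P;\Rd)$.
By (Q1) and density, $\mathcal Q_r\nabla g=\nabla e^{rL}g$ for $g\in H^1(P)$.
Hence $\mathcal H$ is invariant, and the spectral theorem for $L$ gives $\|\mathcal Q_r\|\le e^{-r/\CP}$ on $\mathcal H$.

By self-adjointness, $\mathcal H^\perp$ is invariant as well.
Constant fields are gradients of linear functions, so every $F\in\mathcal H^\perp$ has mean zero.
For such $F$ in $H^1(P)$, the Poincar\'e inequality in each coordinate gives $\int|\nabla F|^2\,\dd P\ge\CP^{-1}\int|F|^2\,\dd P$.
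Since $\nabla^2W\succeq0$, the operator $-L+\nabla^2W$ is thus at least $\CP^{-1}$ on both invariant subspaces. Consequently,
\begin{equation}\label{eq:gap}
\int\bigl(|\nabla F|^2+\ip{\nabla^2W\,F}{F}\bigr)\,\dd P\ge\frac1{\CP}\int|F|^2\,\dd P
\qquad\text{for all }F\in H^1(P;\Rd).
\end{equation}

\step{Step 2: Matrix fields.}
If $U$ has columns $F_j$, the quadratic form of the negative generator of $\mathcal T$ is
\[
\sum_j\int\bigl(|\nabla F_j|^2+2\ip{\nabla^2W\,F_j}{F_j}\bigr)\,\dd P.
\]
By~\eqref{eq:gap} and convexity of $W$, this is at least $\CP^{-1}\|U\|^2_{L^2}$.
Hence $\|\mathcal T_r\|\le e^{-r/\CP}$.

\step{Step 3: The weight.}
Since $\lambda<1/\CP$, the integral
\[
w=\int_0^\infty e^{\lambda r}\,\mathcal T_rI\,\dd r
\]
converges in $L^2(P)$.
Its integrand is positive definite, so $w$ is finite and positive definite almost everywhere.
Set $w=I$ on the exceptional set. Finally,
$\mathcal T_mw=e^{-\lambda m}\int_m^\infty e^{\lambda r}\mathcal T_rI\,\dd r\preceq e^{-\lambda m}w$ almost everywhere.
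\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Use an orthonormal eigenbasis of $A$ in the domain and one of $B$ in the range, with eigenvalues $\alpha_i$ and $\beta_j$.
The equation becomes $K_{ji}=\frac{\beta_j}{\alpha_i+\beta_j}J_{ji}$, which proves uniqueness and part~1.

Let $\mathfrak m(\dd u)=\dd u/(2\cosh\pi u)$, a measure on $\R$ of mass $\frac12$.
The Fourier transform of $1/\cosh$ gives $\int r^{1/2+\mathrm iu}\,\mathfrak m(\dd u)=r/(1+r)$ for $r>0$.
Taking $r=\beta_j/\alpha_i$, we obtain
\[
K=\int K_u\,\mathfrak m(\dd u),\qquad K_u=B^{1/2+\mathrm iu}\,J\,A^{-1/2-\mathrm iu}.
\]
By Cauchy--Schwarz, $K^\top K\preceq\frac12\int K_u^*K_u\,\mathfrak m(\dd u)$.
Since $A$ is $\mathcal G$-measurable,
\[
\E[K_u^*K_u\mid\mathcal G]=A^{-1/2+\mathrm iu}\,\E[J^\top BJ\mid\mathcal G]\,A^{-1/2-\mathrm iu}\preceq\theta I.
\]
Integrating against $\frac12\mathfrak m$ proves part~2.
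\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pde}]
The left side of~\eqref{eq:mixed} equals $\int f\,Le^{sL}g\,\dd P=-\int\ip{\nabla f}{\nabla e^{sL}g}\,\dd P$, so~\eqref{eq:mixed} follows from (Q1).
Fix $s>0$ and put
\[
\tau=\tfrac12\min\{s,1/\lambda\},\qquad \theta=e^{-\lambda(s-2\tau)}=e^{-(\lambda s-1)_+}.
\]
Let $(\mathcal F_r)$ be the filtration of $Y$.

\step{Step 1: Splitting the middle.}
The reversed path $\hat Y_r=Y_{s-r}$ has the same law as $Y$ on $[0,s]$.
Since $\nabla^2W$ is symmetric, its derivative flow is $\hat J_{q,r}=J_{s-r,s-q}^\top$.
Define
\[
K=K\bigl(w(Y_\tau),\,w(Y_{s-\tau}),\,J_{\tau,s-\tau}\bigr),
\]
and let $\hat K$ be the same functional of $\hat Y$.
Lemmas~\ref{lem:weight} and~\ref{lem:split} and the Markov property give
\begin{equation}\label{eq:K}
J_{\tau,s-\tau}=K+\hat K^\top,\qquad \E[K^\top K\mid\mathcal F_\tau]\preceq\tfrac\theta4I.
\end{equation}
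Set
\[
\mathcal I(f,g)=\E\ip{\nabla g(Y_s)}{J_{s-\tau,s}\,K\,J_{0,\tau}\nabla f(Y_0)}.
\]
The corresponding term with $\hat K^\top$ in place of $K$ is, after transposition,
\[
\E\ip{\nabla f(\hat Y_s)}{\hat J_{s-\tau,s}\,\hat K\,\hat J_{0,\tau}\nabla g(\hat Y_0)}=\mathcal I(g,f).
\]
Since $J_{0,s}=J_{s-\tau,s}J_{\tau,s-\tau}J_{0,\tau}$, identity~\eqref{eq:mixed} becomes
\begin{equation}\label{eq:II}
\frac{\dd}{\dd s}\int f(x)g(y)\,\dd\pi_s=-\mathcal I(f,g)-\mathcal I(g,f).
\end{equation}

\step{Step 2: Integration by parts on the last interval.}
Let
\[
M=\frac1{\sqrt2\,\tau}\int_{s-\tau}^sJ_{s-\tau,r}^\top\,\dd B_r.
\]
By the It\^o isometry and $\|J\|_{\op}\le1$,
\begin{equation}\label{eq:M}
\E[M\mid\mathcal F_{s-\tau}]=0,\qquad \E[MM^\top\mid\mathcal F_{s-\tau}]\preceq\tfrac1{2\tau}I.
\end{equation}
By (Q1), $\E[J_{s-\tau,s}^\top\nabla g(Y_s)\mid\mathcal F_{s-\tau}]=\E[g(Y_s)M\mid\mathcal F_{s-\tau}]$.
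The vector $KJ_{0,\tau}\nabla f(Y_0)$ is $\mathcal F_{s-\tau}$-measurable, and it is square integrable by~\eqref{eq:K}. Therefore
\[
-\mathcal I(f,g)=\E\bigl[g(Y_s)\ip{V_s}{\nabla f(Y_0)}\bigr],
\qquad V_s=-J_{0,\tau}^\top K^\top M.
\]

\step{Step 3: Conditional moments.}
By~\eqref{eq:M}, $\E[V_s\mid Y_0]=0$.
Conditioning first on $\mathcal F_{s-\tau}$ and then on $\mathcal F_\tau$, we get from~\eqref{eq:M} and~\eqref{eq:K}
\[
\E[V_sV_s^\top\mid Y_0]
\preceq\frac1{2\tau}\E[J_{0,\tau}^\top K^\top KJ_{0,\tau}\mid Y_0]
\preceq\frac{\theta}{8\tau}\E[J_{0,\tau}^\top J_{0,\tau}\mid Y_0]
\preceq a(s)^2I.
\]

\step{Step 4: The velocity field.}
The process $V_s$ is jointly measurable in $(s,\omega)$.
Let $b_s(x,y)$ be a jointly Borel version of $\E[V_s\mid Y_0=x,Y_s=y]$.
Step~3 and Jensen's inequality give~\eqref{eq:bbound}.
By~\eqref{eq:II}, Step~2 and the symmetry of $\pi_s$,
\[
\frac{\dd}{\dd s}\int f(x)g(y)\,\dd\pi_s
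=\int\Bigl(g(y)\ip{b_s(x,y)}{\nabla f(x)}+f(x)\ip{b_s(y,x)}{\nabla g(y)}\Bigr)\dd\pi_s
\]
for almost every $s$.
Finite sums of products $f(x)g(y)$ approximate every element of $C_c^\infty(\R^{2d})$ in the $C^1$ norm.
Moreover, $\int|b_s|\,\dd\pi_s\le\sqrt d\,a(s)$ is integrable in $s$.
The integrated identity therefore extends to all test functions, which is~\eqref{eq:continuity}.
\end{proof}

\section{Proofs for Section~\ref{sec:existence}}\label{app:existence}

\begin{proof}[Proof of Theorem~\ref{thm:stir}]
In the first two steps we suppose that Assumption~\ref{ass} holds.

\step{Step 1: Change of time.}
We have
\[
\ell:=\int_0^\infty a(s)\,\dd s
=\int_0^{1/\lambda}\frac{\dd s}{2\sqrt s}+\frac{\sqrt\lambda}{2}\int_{1/\lambda}^\infty e^{-(\lambda s-1)/2}\,\dd s
=\frac2{\sqrt\lambda}.
\]
For $r\in[0,1)$ define $s(r)$ by $\int_0^{s(r)}a=\ell r$.
Set $\rho_r=\pi_{s(r)}$ and $\rho_1=P\otimes P$.
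This curve is weakly continuous on $[0,1]$, where continuity at $r=1$ follows from the spectral gap.
By Proposition~\ref{prop:pde}, it solves the continuity equation with velocity $(u_r(x,y),u_r(y,x))$, where $u_r=\ell\,b_{s(r)}/a(s(r))$.
Under $\rho_r$ and conditionally on $x$, the vector $u_r(x,y)$ has mean zero and covariance at most $\ell^2I$, for almost every $r$.

\step{Step 2: Joining two paths.}
By (Q2) there is a process $(\xi_r,\eta_r)\sim\rho_r$ with
\[
\dot\xi_r=u_r(\xi_r,\eta_r),\qquad\dot\eta_r=u_r(\eta_r,\xi_r).
\]
Since $\rho_0$ is supported on the diagonal, $\xi_0=\eta_0$ almost surely. Define
\[
X_t=\xi_{1-2t}\quad(t\le\tfrac12),\qquad X_t=\eta_{2t-1}\quad(t\ge\tfrac12).
\]
The paths are absolutely continuous, $X_t\sim P$ for all $t$, and $(X_0,X_1)=(\xi_1,\eta_1)\sim P\otimes P$.
By Step~1 and the symmetry of $\rho_r$, we have $v\equiv0$ and $\Pi_t\preceq4\ell^2I$.
So $X_\bullet$ is a stirring with stress at most $16/\lambda$.

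\step{Step 3: General log-concave measures.}
Let $P^n=P*\mathcal N(0,I/n)$ and $1/\lambda_n=\CP(P)+2/n$.
By (Q5) and Step~2, $P^n$ has a stirring $X^n_\bullet$ with stress at most $R_n=16/\lambda_n$, and $R_n\to R=16\,\CP(P)$.

On $C([0,1];\Rd)$ let $\mathcal E(\omega)=\int_0^1|\dot\omega_t|^2\,\dd t$, with $\mathcal E=\infty$ off $W^{1,2}$.
This functional is lower semicontinuous, and the sets $\{|\omega_0|\le c,\ \mathcal E\le c\}$ are compact.
Since $\E\,\mathcal E(X^n)\le dR_n$, a subsequence of $X^n$ converges in law to a process $X$ with $\E\,\mathcal E(X)\le dR$.
The limit has marginals $P$ and independent endpoints.

For a bounded continuous field $\xi$, let
\[
\mathcal A(\omega)=\int_0^1\ip{\xi_t(\omega_t)}{\dot\omega_t}\,\dd t,\qquad
\mathcal B(\omega)=\int_0^1\ip{\xi_t(\omega_t)}{\dot\omega_t}^2\,\dd t.
\]
If $\omega^k\to\omega$ uniformly with bounded energy, then $\dot\omega^k\to\dot\omega$ weakly in $L^2$.
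Hence $\mathcal A(\omega^k)\to\mathcal A(\omega)$ and $\liminf\mathcal B(\omega^k)\ge\mathcal B(\omega)$.
Also $|\mathcal A|\le\|\xi\|_\infty\mathcal E^{1/2}$.
Thus, for each $\delta>0$, the functionals $\pm\mathcal A+\delta\mathcal E$ and $\mathcal B+\delta\mathcal E$, extended by $+\infty$, are lower semicontinuous and bounded below.
Apply the portmanteau theorem and then let $\delta\downarrow0$. This gives
\[
\E\,\mathcal A(X)=0,\qquad \E\,\mathcal B(X)\le R\int_0^1\!\!\int|\xi_t|^2\,\dd P\,\dd t.
\]
As $\xi$ is arbitrary, $v\equiv0$ and $\Pi_t\preceq RI$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
Take the stirring of Theorem~\ref{thm:stir}.
The curve $t\mapsto f(X_t)$ is absolutely continuous.
For almost every $(t,\omega)$, the path is differentiable at $t$ and the hypothesis on $G$ holds at $X_t$, because $P$ has a density.
At such points the metric speed of $f(X_t)$ is at most $\ip{G(X_t)\dot X_t}{\dot X_t}^{1/2}$, since $f$ is locally Lipschitz.
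Jensen's inequality, first in $t$ and then conditionally on $X_t$, gives
\[
\E\,\varrho(f(X_0),f(X_1))^p
\le\int_0^1\E\ip{G(X_t)\dot X_t}{\dot X_t}^{p/2}\,\dd t
\le\int_0^1\!\!\int\bigl(\Tr(G\,\Pi_t)\bigr)^{p/2}\,\dd P\,\dd t.
\]
Finally, $\Tr(G\,\Pi_t)\le16\,\CP(P)\Tr G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parent}]
For $\alpha\ge0$, let $m_\alpha\in(0,1]$ be the positive root of $m+\sigma^2\alpha m^2/4=1$.
If $\mu$ is $\alpha$-strongly log-concave, we will obtain
\begin{equation}\label{eq:hess}
0\preceq\nabla^2\Phi\preceq m_\alpha I.
\end{equation}
By~\eqref{eq:sum} this makes $\psi$ convex, and strongly convex when $\alpha>0$.
In Steps~1 and~2 we suppose that $\mu$ has density $e^{-W}$ on the ball $\{|y|<\varrho\}$ and vanishes outside it, with $W\in C^\infty(\Rd)$ and $\nabla^2W\succeq\alpha I$.

\step{Step 1: Existence for a target on a ball.}
Minimize
\[
\mathcal J(\Phi)=\sigma^2\log\int e^{(\Phi(z)-|z|^2/2)/\sigma^2}\,\dd z+\int\Phi^*\,\dd\mu
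\]
over convex $\varrho$-Lipschitz functions.
The value is finite at $\Phi=\varrho|z|$ and is unchanged by adding constants.
We may thus impose $\Phi(0)=0$, so that $\Phi^*\ge0$.
A minimizer $\Phi$ exists by the Arzel\`a--Ascoli theorem, dominated convergence for the first term, and Fatou's lemma for the second.
Add a constant to $\Phi$ so that $\nu=e^{-\psi}\dd z$, with $\psi$ defined by~\eqref{eq:sum}, has mass one.

For bounded continuous $f$, let $\Phi_\epsilon=(\Phi^*+\epsilon f)^*$.
This function is convex and $\varrho$-Lipschitz, and it satisfies $\Phi_\epsilon^*\le\Phi^*+\epsilon f$ and $|\Phi_\epsilon-\Phi|\le|\epsilon|\,\|f\|_\infty$.
Wherever $\Phi$ is differentiable, $\partial_\epsilon\Phi_\epsilon|_{\epsilon=0}=-f(\nabla\Phi)$.
Minimality, for both signs of $\epsilon$, yields $\int f(\nabla\Phi)\,\dd\nu=\int f\,\dd\mu$.
So $\nabla\Phi$ is the Brenier map from $\nu$ to $\mu$.

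\step{Step 2: The Hessian bound.}
By (Q4), $\Phi$ is $C^2$, its gradient maps onto the open ball, and
\begin{equation}\label{eq:MA}
\log\det\nabla^2\Phi=-\psi+W(\nabla\Phi).
\end{equation}
In particular, $\Phi(z)\to\infty$ as $|z|\to\infty$.
Fix $e\ne0$ and write $Df(z)=f(z+e)+f(z-e)-2f(z)$.
Since $D\Phi$ is bounded, $D\Phi-\delta\Phi$ attains its maximum at some point $z_\delta$, for each $\delta>0$.
Let $y,y_\pm$ and $H,H_\pm$ be the gradients and Hessians of $\Phi$ at $z_\delta$ and $z_\delta\pm e$. Then
\[
y_++y_-=(2+\delta)y,\qquad H_++H_-\preceq(2+\delta)H.
\]
Concavity and monotonicity of $\log\det$ give $D(\log\det\nabla^2\Phi)(z_\delta)\le d\delta$.

Put $m=D\Phi(z_\delta)/|e|^2\ge0$.
Convexity of $\Phi$ gives $D\Phi(z_\delta)\le\ip{y_+-y_-}{e}$, so $|y_+-y_-|\ge m|e|$.
Since $\nabla^2W\succeq\alpha I$,
\[
W(y_+)+W(y_-)-2W(y)\ge\delta\ip{\nabla W(y)}{y}+\tfrac\alpha4|y_+-y_-|^2\ge-c\,\delta+\tfrac\alpha4m^2|e|^2,
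\]
where $c=\sup_{|y|\le\varrho}|\ip{\nabla W(y)}{y}|$.
Also $D\psi(z_\delta)=(1-m)|e|^2/\sigma^2$ by~\eqref{eq:sum}.
Applying $D$ to~\eqref{eq:MA}, we conclude that
\[
m+\frac{\sigma^2\alpha}{4}m^2\le1+\frac{\sigma^2(d+c)\,\delta}{|e|^2}.
\]
For every fixed $z$ we have $D\Phi(z)\le m|e|^2+\delta(\Phi(z)-\min\Phi)$.
Letting $\delta\downarrow0$ gives $D\Phi(z)\le m_\alpha|e|^2$, and hence~\eqref{eq:hess}.

\step{Step 3: Passing to limits.}
Suppose $\mu_n\to\mu$ weakly with bounded second moments.
Suppose that convex $\Phi_n,\psi_n$ satisfy~\eqref{eq:sum}, and that $\nabla\Phi_n$ pushes $\nu_n=e^{-\psi_n}\dd z$ to $\mu_n$.
Each $\nabla\Phi_n$ is $1$-Lipschitz.
For $Z\sim\nu_n$, integration by parts gives $\E\ip{Z}{\nabla\psi_n(Z)}=d$, and so
\[
\int|y|^2\,\dd\mu_n=\E|Z-\sigma^2\nabla\psi_n(Z)|^2\ge\E|Z|^2-2\sigma^2d.
\]
Thus the $\nu_n$ have bounded second moments, and $|\nabla\Phi_n(0)|\le\E|\nabla\Phi_n(Z)|+\E|Z|$ is bounded.
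The gradients $\nabla\psi_n$ are therefore locally uniformly bounded.
A fixed large ball has $\nu_n$-mass in $[\frac12,1]$, so $\psi_n(0)$ is bounded too.

Along a subsequence, $\Phi_n\to\Phi$ and $\psi_n\to\psi$ in $C^1_{\mathrm{loc}}$.
By tightness, $\nu=e^{-\psi}\dd z$ has mass one, and $\nu_n\to\nu$ in total variation.
It follows that $(\nabla\Phi)_\sharp\nu=\mu$.
Upper bounds on $\nabla^2\Phi_n$ and on $\CP(\nu_n)$ pass to the limit.

Truncating to balls, we now have a solution satisfying~\eqref{eq:hess} whenever $\mu=e^{-W}\dd y$ with $W$ smooth and convex on $\Rd$.

\step{Step 4: The Poincar\'e constant for such $\mu$.}
By (Q4), $T=\nabla\Phi$ is a diffeomorphism of $\Rd$.
Iterating (Q4) and~\eqref{eq:sum} shows that it is smooth.
Let $H=\nabla^2\Phi$, so that $H+\sigma^2\nabla^2\psi=I$.
For $u\in C_c^\infty(\Rd)$ put
\[
F=(\nabla u)\circ T,\qquad f_u=\ip{\nabla\psi}{F}-\nabla\cdot F.
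\]
The field $F$ is smooth and compactly supported.
For smooth $g$ we have $\int f_u\,g\,\dd\nu=\int\ip{F}{\nabla g}\,\dd\nu$. In particular, $f_u$ has mean zero.
Below, norms are those of $L^2(\nu)$.

Taking $g=u\circ T$ and using the Poincar\'e inequality for $\mu$,
\[
\int\ip{HF}{F}\,\dd\nu=\int f_u\,(u\circ T)\,\dd\nu\le\sqrt{\CP(\mu)}\;\|f_u\|\,\|F\|.
\]
Two integrations by parts give
\[
\|f_u\|^2=\int\Bigl(\ip{\nabla^2\psi\,F}{F}+\Tr\bigl((\nabla F)^2\bigr)\Bigr)\dd\nu\ge\int\ip{\nabla^2\psi\,F}{F}\,\dd\nu.
\]
The inequality holds because $\nabla F=(\nabla^2u\circ T)H$ is similar to a symmetric matrix.
Adding the two estimates, with weight $\sigma^2$ on the second,
\[
\|F\|^2\le\sqrt{\CP(\mu)}\,\|f_u\|\,\|F\|+\sigma^2\|f_u\|^2
\le\tfrac12\|F\|^2+\tfrac12\bigl(\CP(\mu)+2\sigma^2\bigr)\|f_u\|^2.
\]
Therefore, for every $g\in C_c^\infty(\Rd)$,
\begin{equation}\label{eq:dual}
\Bigl|\int f_u\,g\,\dd\nu\Bigr|\le\bigl(\CP(\mu)+2\sigma^2\bigr)^{1/2}\|f_u\|\,\|\nabla g\|.
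\end{equation}

It remains to see that the functions $f_u$ are dense among mean-zero functions in $L^2(\nu)$.
We argue as in~\cite[Lemma 4.1]{KK}.
With $\tilde H=H\circ T^{-1}$, we have $f_u\circ T^{-1}=-\mathcal Lu$, where $\mathcal Lu=e^W\nabla\cdot(e^{-W}\tilde H\nabla u)$.
If $k\in L^2(\mu)$ is orthogonal to every $\mathcal Lu$, then $\mathcal Lk=0$, and $k$ is smooth by elliptic regularity.
For a cutoff $\chi\in C_c^\infty$, testing against $\chi^2k$ and using $\tilde H\preceq I$ gives
\[
\int\chi^2\ip{\tilde H\nabla k}{\nabla k}\,\dd\mu\le4\,\|\nabla\chi\|_\infty^2\int k^2\,\dd\mu.
\]
Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$.
Since $\tilde H\succ0$, the function $k$ is constant.
This proves density, and~\eqref{eq:dual} gives $\CP(\nu)\le\CP(\mu)+2\sigma^2$.

\step{Step 5: General $\mu$.}
Apply Step~4 to $\mu_n=\mu*\mathcal N(0,I/n)$, and conclude by (Q5) and Step~3.
\end{proof}

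\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma^2=\CP(P_0)=\|\Cov P_0\|_{\op}$, so that $P_0$ is $\sigma^{-2}$-strongly log-concave.
Apply Proposition~\ref{prop:parent} to $\mu=P_1$, obtaining $\nu=e^{-\psi}\dd z$ and a potential that we call $\Phi_1$.

\step{Step 1: Two contractions.}
By~\eqref{eq:sum}, $T_1=\nabla\Phi_1$ is $1$-Lipschitz and $\psi-|z|^2/(2\sigma^2)$ is concave.
By (Q3), the Brenier map $T_0=\nabla\Phi_0$ from $\nu$ to $P_0$ is $1$-Lipschitz.
By (Q4), it is a $C^1$ diffeomorphism of $\Rd$, so $\nabla T_0\succ0$.
Set $\Phi_t=(1-t)\Phi_0+t\Phi_1$ and $S_t=\nabla\Phi_t$.
Each $S_t$ is $1$-Lipschitz.

\step{Step 2: A straight flow.}
Fix $t_0<1$.
The potential $\Phi_0$ is strictly convex, and it is superlinear because its gradient is onto.
The potential $\Phi_1$ has an affine minorant.
Hence $\Phi_t$ is strictly convex and superlinear, uniformly for $t\le t_0$.
So $S_t$ is a bijection of $\Rd$, and $S_t^{-1}(x)$ stays in a fixed ball $\mathcal K$ when $t\le t_0$ and $x$ ranges over a bounded set.

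On $\mathcal K$ we have $\nabla T_0\succeq cI$ for some $c>0$.
For $z=S_t^{-1}(x)$ and $z'=S_{t'}^{-1}(x')$, it follows that
\[
c(1-t_0)|z-z'|\le|S_t(z)-S_t(z')|\le|x-x'|+|t-t'|\sup_{\mathcal K}|T_1-T_0|.
\]
Thus $v_t=(T_1-T_0)\circ S_t^{-1}$ is locally Lipschitz on $[0,1)\times\Rd$.
The lines $t\mapsto S_t(z)$ are its integral curves. By uniqueness, its flow is
\[
\phi_t(x)=S_t(T_0^{-1}(x))=x+t\,v_0(x),
\]
which extends to $t=1$ and satisfies $(\phi_t)_\sharp P_0=(S_t)_\sharp\nu$.

\step{Step 3: The process.}
By Theorem~\ref{thm:stir}, $\nu$ has a stirring $Z_\bullet$ with stress at most $R=16(\CP(P_1)+2\sigma^2)$.
Let $X_t=S_t(Z_t)$, as in~\eqref{eq:process}.
Then $X_t\sim(S_t)_\sharp\nu$ and $(X_0,X_1)=(T_0(Z_0),T_1(Z_1))\sim P_0\otimes P_1$.
The paths are absolutely continuous.
Since $\nu$ has a density, Rademacher's theorem shows that $T_0$ and $T_1$ are differentiable at $Z_t$ for almost every $(t,\omega)$. Hence
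\[
\dot X_t=(T_1-T_0)(Z_t)+\nabla S_t(Z_t)\,\dot Z_t,
\]
which is square integrable.
For $t<1$, conditioning on $X_t$ is the same as conditioning on $Z_t$. Therefore $\E[\dot X_t\mid X_t]=v_t(X_t)$ and
\[
\Pi_t(X_t)=\nabla S_t(Z_t)\,\E[\dot Z_t\dot Z_t^\top\mid Z_t]\,\nabla S_t(Z_t)^\top\preceq RI.
\]

\step{Step 4: Well-conditioned targets.}
If $\alpha I\preceq\nabla^2W\preceq\beta I$ with $\alpha>0$, then $\nu$ is strongly log-concave.
By (Q3), the Brenier maps $\nabla\Phi_i^*$ from $P_i$ to $\nu$ are Lipschitz, so $\Phi_0$ and $\Phi_1$ are strongly convex.
Hence $S_t^{-1}$, and with it $v_t$, is Lipschitz uniformly in $t\in[0,1]$.
\end{proof}

\section{Proofs for Section~\ref{sec:impossibility}}\label{app:impossibility}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $X_\bullet$ be a stirring of $P$ with stress $R<\infty$.
Take $f\in C_c^\infty(\Rd)$ with $\Var_Pf=1$.
The curve $t\mapsto f(X_t)-\int f\,\dd P$ lies on the unit sphere of $L^2(\mathbb P)$.
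Its endpoints are orthogonal, so its length is at least $\pi/2$.
Its speed is at most $\sqrt R\,\|\nabla f\|_{L^2(P)}$.
This gives $\CP(P)\le4R/\pi^2$.

Similarly, every Lipschitz $f$ satisfies $\E|f(X_0)-f(X_1)|\le\sqrt R\int|\nabla f|\,\dd P$.
Let $A$ be a Borel set with $P^+(A)<\infty$, so that $P(\overline A)=P(A)$.
Take $f=(1-\operatorname{dist}(\cdot,A)/\epsilon)_+$ and let $\epsilon\downarrow0$. We obtain
\[
\min\{P(A),1-P(A)\}\le2P(A)(1-P(A))\le\sqrt R\,P^+(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gaussian}]
The absolute values of the coordinates of $X_0$ are independent standard exponentials, so $\E\|X_0\|_\infty=\sum_{k\le d}1/k\ge\log(d+1)$.
Since $X_1$ is centered and independent of $X_0$, Jensen's inequality and the Gaussian maximal inequality give
\[
\log(d+1)\le\E\|X_1-X_0\|_\infty\le\int_0^1\E\|\dot X_t\|_\infty\,\dd t
\le\sqrt{2\log(2d)}\int_0^1\E\|\Pi_t(X_t)\|_{\op}^{1/2}\,\dd t.
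\]
Square both sides, apply Cauchy--Schwarz, and use $\log(2d)\le2\log(d+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expander}]
Take $3$-regular graphs on $N$ vertices with spectral gap bounded below.
Place the vertices at the standard basis vectors of $\R^N$, let $\Gamma$ be the union of the segments corresponding to edges, and let $P^N$ be normalized length on $\Gamma$.

Let $X\sim P^N$, and let $V,V'$ be the two ends of its edge in random order.
For smooth $f$, both $\E(f(X)-f(V))^2$ and $\E(f(V)-f(V'))^2$ are at most $2\int|\nabla f|^2\,\dd P^N$, by Cauchy--Schwarz along the edge.
The spectral gap bounds $\Var f(V)$ by a constant times the second quantity.
Hence $\CP(P^N)$ is bounded.

Now let $X_\bullet$ be a stirring of $P^N$ with stress $R$.
Almost surely its path lies in the closed set $\Gamma$ at all rational times, and hence at all times.
For almost every $(t,\omega)$, the point $X_t$ is interior to an edge and $\dot X_t$ is parallel to that edge.
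So $\Pi_t$ has rank at most one, and $\E|\dot X_t|^2\le R$.
The expected length of the path is therefore at most $\sqrt R$.
On the other hand, a graph ball of radius $r$ contains at most $3\cdot2^r$ vertices.
For large $N$, the independent points $X_0$ and $X_1$ are thus at distance at least $c'\log N$ along $\Gamma$ with probability at least $\frac12$.
It follows that $R\ge(c'/2)^2\log^2N$.
\end{proof}

\end{document}
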